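\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hypertexnames=false]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Spectral Law for Mixtures of\\ Nonlinearities in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Random feature models are among the few nonlinear models whose spectra can be computed exactly when the dataset and the network are both large. Adlam, Levinson and Pennington described the spectrum of $F=f(WX;B)$, in which every neuron draws its own activation function, by two coupled self-consistent equations. Their proof goes through a Gaussian surrogate for $F$, a universality theorem, and a case analysis of fourth moments. We give a short proof that needs none of these. It removes a single row from $F$, and its only outside inputs are the Gaussian Poincar\'e and Efron--Stein inequalities. It works under weaker assumptions on the data and the activation functions, and it includes existence and uniqueness of the solution. We also correct two normalizations and two degenerate cases in the original statement.
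\end{abstract}

\section{Introduction}

Neural networks are often trained on datasets whose size is comparable to the width of the network. In this regime the kernel matrix of a random hidden layer is not close to its expectation, and its spectrum has to be computed with random matrix theory. That spectrum matters in practice because it controls the error of ridge regression on the hidden features.

A bias vector changes the problem. It gives each neuron its own activation function, so that the rows of the feature matrix have different covariances. Adlam, Levinson and Pennington \cite[Thm.~1]{alp} found the limiting spectrum for an arbitrary distribution over activation functions and nearly orthogonal data. Their assumptions are mild. The activation functions need not be Lipschitz, their moments need not be bounded or even integrable in the bias, and the Gram matrix of the data need not have bounded norm.

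Here we prove their theorem, in this generality, by a short direct argument. If the bias is counted as part of the row, then the rows of the feature matrix are iid, and the expected resolvent can be computed from one of them. We condition on the bias of that row only. All we then need to know about the nonlinearity is a weak law of large numbers for one fixed activation function. It requires no rate and no uniformity, so it can be checked on smooth bounded functions, where it takes a few lines.

\subsection{Our contributions}

Our contribution is a self-contained proof of Thm.~\ref{thm:main} below. It simplifies earlier arguments in the following ways.
\begin{itemize}
\item The self-consistent equations are derived for $F$ itself. There is no Gaussian surrogate and no appeal to a universality theorem or to a known deterministic equivalent.
\item The nonlinearity is handled by one Taylor expansion and one use of the Poincar\'e inequality. We use no fourth moments, Hermite or cumulant expansions, or exponential tail bounds.
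\item Unbounded activations and data spectra require no stability theory for the equations. Large rows are removed by a projection inside a trace, and the second equation follows from the first by a scalar identity.
\item The hypotheses become weaker. Two moments of $f$ replace four, differentiability is dropped, and the exponent $\epsilon<1/100$ in the assumption on the data improves to $\epsilon<1/4$. We also prove uniqueness of the solution, which \cite{alp} states without proof.
\end{itemize}

\subsection{Related work}

For iid data and a single activation function, the spectrum was computed by the moments method in \cite{pw,bp}. The paper \cite{ps} treats iid data by cumulant expansions and also considers a Gaussian additive bias. The only proof we know for general mixtures and deterministic data is that of \cite{alp}. It computes the covariance of a row, verifies the hypotheses of the universality results \cite{bz,yaskov14} by estimating six sums of mixed fourth moments, and then analyzes a Gaussian model. The covariance formula in our Lem.~\ref{lem:qf} comes from \cite{alp}.

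Closest in method among papers on neural networks are \cite{llc,fw,chouard}. The idea of controlling quadratic forms in a row of $F$ by Gaussian concentration is due to Louart, Liao and Couillet \cite{llc}. Fan and Wang \cite{fw} combine it with an expansion of the covariance, under the same $m^{-1/4}$ orthogonality threshold that we use. They assume a single activation function with two bounded derivatives and a Gram matrix of bounded norm. Chouard \cite{chouard} obtains rates for Lipschitz activations, again with bounded norm. In these works the limit solves one Marchenko--Pastur equation, so they do not cover mixtures. Coupled equations for linear mixture models appear in \cite{bgc,mwy}.

From general random matrix theory we borrow three ideas. Comparing a resolvent with a deterministic one through rank-one updates goes back to \cite{sb}. Reducing to one row by exchangeability, and finishing by bounded convergence, is how Yaskov \cite{yaskov16} proves the Marchenko--Pastur theorem; our argument extends that proof to mixtures. Uniqueness by contraction in a hyperbolic metric is taken from \cite{hrs,aek}.

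\section{Preliminaries}

Let $X\in\R^{n_0\times m}$ be a deterministic dataset, and let $W\in\R^{n_1\times n_0}$ have iid $\calN(0,\sigma_W^2/n_0)$ entries with $\sigma_W>0$. Let $b_1,\dots,b_{n_1}$ be biases, independent of $W$, and let $f(\cdot\,;\cdot)$ be a measurable real function. The feature matrix has entries
\[
F_{a\alpha}=f\big((WX)_{a\alpha};b_a\big).
\]
An additive bias is the case $f(t;b)=f(t+b)$. We let $m\to\infty$ with $n_0/m\to\phi$ and $n_0/n_1\to\psi$, where $\phi,\psi\in(0,\infty)$. For $z$ in the open upper half-plane $\Cp$, put
\[
K=\tfrac1{n_0}X^\top X,\qquad M=\tfrac1{n_1}F^\top F,\qquad G=G(z)=(M-zI)^{-1},\qquad y=\Im z .
\]
We write $\tau=\frac1m\tr$, $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $N$ for a standard Gaussian variable.

\subsection{Tools for the resolvent method}

For any complex matrix $A$ and any $P\succeq0$,
\begin{equation}\label{eq:trace}
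|\tau(A)|\le\|A\|\rank(A)/m\qquad\text{and}\qquad|\tau(AP)|\le\|A\|\,\tau(P).
\end{equation}
We have $\|G\|\le1/y$ and $\Im G=yGG^*$. If $G'$ is the resolvent of another real matrix $M'\succeq0$, then $G-G'=G(M'-M)G'$, and so
\begin{equation}\label{eq:rank}
|\tau(AG)-\tau(AG')|\le 2\|A\|\rank(M-M')/(my).
\end{equation}
If moreover $M=M'+xx^\top/n_1$ and $q=x^\top G'x/n_1$, the same identity gives
\begin{equation}\label{eq:sm}
x^\top G=\frac{x^\top G'}{1+q},\qquad\text{where}\quad|1+q|\ge\frac{y}{|z|}.
\end{equation}
The last bound holds because $\Im\frac{z}{\lambda-z}\ge0$ for $\lambda\ge0$, whence $\Im(z+zq)\ge y$.

We quote two inequalities \cite[Thms.~3.1 and 3.20]{blm}. Both extend to complex values by taking real and imaginary parts.
\begin{itemize}
\item \emph{Efron--Stein.} If $Y,Y_1,\dots,Y_n$ are bounded functions of $n$ independent variables, and $Y_a$ does not depend on the $a$th variable, then $\Var Y\le\sum_a\E|Y-Y_a|^2$.
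\item \emph{Gaussian Poincar\'e.} If $w\sim\calN(0,I)$ and $\varphi$ is $C^1$ with bounded gradient, then $\Var\varphi(w)\le\E|\nabla\varphi(w)|^2$.
\end{itemize}

\section{Result for the Stieltjes transform}

\subsection{Main theorem}

Our assumptions are as follows, where $\sigma_X>0$ is a constant and $\sigma_Z=\sigma_W\sigma_X$:
\begin{enumerate}
\item $\rho:=\max_{\alpha,\beta}|K_{\alpha\beta}-\sigma_X^2\delta_{\alpha\beta}|=o(m^{-1/4})$;
\item the eigenvalue distribution of $K$ has a weak limit $\mu_X$;
\item the $b_a$ are iid with a fixed law $\mu_B$;
\item for $\mu_B$-almost every $b$ there is a $\sigma>\sigma_Z$ with $\E f(\sigma N;b)^2<\infty$.
\end{enumerate}
These follow from the assumptions of \cite{alp}, which require $\rho=\calO(n_0^{\epsilon-1/2})$ with $\epsilon<1/100$ and finite fourth moments for every $\sigma$. Let $S\sim\mu_X$ and $B\sim\mu_B$, and define
\begin{equation}\label{eq:etazeta}
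\eta(b)=\Var f(\sigma_ZN;b),\qquad\zeta(b)=\big(\E[Nf(\sigma_ZN;b)]\big)^2 .
\end{equation}
Then $0\le\zeta\le\eta$ by Cauchy--Schwarz, and $\E S\le\sigma_X^2$ by Fatou's lemma.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--4 hold and $\mu_X\neq\delta_0$. For every $z\in\Cp$, the equations
\begin{equation}\label{eq:sce}
s=\E\left[\frac1{C_0+SC_1}\right],\qquad\tilde s=\E\left[\frac S{C_0+SC_1}\right],
\end{equation}
in which
\begin{equation}\label{eq:aux}
\begin{gathered}
C_0=-z+\E\left[\frac{\eta(B)-\zeta(B)}{D(B)}\right],\qquad
C_1=\frac1{\sigma_X^2}\,\E\left[\frac{\zeta(B)}{D(B)}\right],\\
D(b)=1+\frac\psi\phi\left(\frac{\zeta(b)}{\sigma_X^2}\,\tilde s+\big(\eta(b)-\zeta(b)\big)s\right),
\end{gathered}
\end{equation}
have exactly one solution $(s,\tilde s)\in\Cp\times\Cp$, and $\frac1m\tr G(z)\to s$ in probability. Moreover $\frac1m\tr\big(\frac1{n_0}X^\top XG(z)\big)\to\tilde s$ in probability, except possibly when both $\zeta(B)=0$ almost surely and $\E S<\sigma_X^2$.
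\end{theorem}

The complete proof is in Secs.~\ref{sec:outline}--\ref{sec:unique}.

\subsection{Normalization and degenerate cases}

Apart from its weaker assumptions, Thm.~\ref{thm:main} differs from the printed statement of \cite[Thm.~1]{alp} in four places. In each of them the printed statement has a counterexample, so the change is forced.

\begin{remark}[Normalization]
In \cite{alp}, $\eta$ is printed as a second moment, although the proof there first centers $f$. It has to be the variance. For $f\equiv1$ the matrix $F$ has rank one, so $\tau(G)\to-1/z$, and this does not solve the equations with $\eta=1$, $\zeta=0$.

The factors $\sigma_X^{-2}$ in Eq.~\eqref{eq:aux} are also missing from the printed statement, although they are present in the covariance computed in the proof of \cite[Lem.~2]{alp}. If $f(t;b)=t$, $K=\sigma_X^2I$ and $\sigma_Z=1$, then $F$ has iid $\calN(0,1)$ entries for every $\sigma_X$, but without these factors $s$ would depend on $\sigma_X$. For centered $f$ and $\sigma_X=1$, our equations are exactly the printed ones.
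\end{remark}

\begin{remark}[Degenerate cases]
Let $d=\lceil m/\log m\rceil$. By Hoeffding's inequality for random signs, for large $m$ there is a $V\in\{\pm1\}^{d\times m}$ such that the off-diagonal entries of $R=V^\top V/d$ are at most $3m^{-1/2}\log m$ in modulus. The matrix $R$ has unit diagonal and rank $o(m)$. Take $n_0=m$ and $X=\sqrt m\,K^{1/2}$. Both choices of $K$ below satisfy the assumptions of \cite{alp} with $\sigma_X=1$.

If $K=(I+R)/2$ and $f\equiv0$, then $\mu_X=\delta_{1/2}$ and Eq.~\eqref{eq:sce} gives $\tilde s=-1/(2z)$, whereas $\tau(KG)=-1/z$. So the exception in the theorem cannot be dropped.

If $K=R$, then $\mu_X=\delta_0$ and Eq.~\eqref{eq:sce} forces $\tilde s=0$, which is not in $\Cp$. Our proof still identifies the limiting spectrum in this case; see Remark~\ref{rem:zero}.
\end{remark}

\section{Conclusions}

The spectral law for mixtures of nonlinearities follows from a weak law of large numbers for quadratic forms in a single row of the feature matrix. The nonlinearity and the Gaussian weights are used only to prove that law, so the rest of the argument applies to any model with iid rows that satisfies it. The proof is qualitative and gives no rate of convergence.

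\appendix

\begin{center}
\textbf{\large Supplementary Materials}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Outline of the proof}\label{sec:outline}

We prove a weak law for quadratic forms in one row (Sec.~\ref{sec:qf}). We then show that the two transforms have deterministic limit points in $\Cp$ (Sec.~\ref{sec:limit}), that these solve Eq.~\eqref{eq:sce} (Sec.~\ref{sec:sce}), and that the solution is unique (Sec.~\ref{sec:unique}). Throughout, $z\in\Cp$ is fixed, $n=n_1$, and $c=\psi/\phi=\lim m/n$.

\paragraph{Scaling and centering.}
Replacing $X$, $W$, $f(t;b)$ by $X/\sigma_X$, $W/\sigma_W$, $f(\sigma_Zt;b)$, we may take $\sigma_X=\sigma_W=1$. Assumption 1 then gives
\begin{equation}\label{eq:K}
\tau(K)\to1,\qquad\|K\|\le1+m\rho=o(m),\qquad\tau(K^2)\le(1+\rho)^2+m\rho^2=o(\sqrt m).
\end{equation}
Subtracting $\E f(N;b)$ from $f(\cdot\,;b)$ changes $F$ by rank at most one and $M$ by rank at most two. By Eqs.~\eqref{eq:rank} and \eqref{eq:K}, this changes $\tau(G)$ and $\tau(KG)$ by $o(1)$. So we may also take $\E f(N;b)=0$.

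\paragraph{The equations are well defined.}
Let $s,\tilde s\in\Cp$. Then $\Im D(b)\ge c\,\eta(b)\min(\Im s,\Im\tilde s)$, and $D(b)=1$ if $\eta(b)=0$. Hence $D\ne0$, and
\begin{equation}\label{eq:D}
\eta/|D|\ \text{is bounded},\qquad\Im C_0\le-y,\qquad\Im C_1\le0 .
\end{equation}
The last inequality is strict unless $\zeta(B)=0$ almost surely. In particular $|C_0+SC_1|\ge y$, and all expectations in the theorem converge absolutely.

\section{Quadratic forms in a row of \texorpdfstring{$F$}{F}}\label{sec:qf}

Let $x_a\in\R^m$ be the $a$th row of $F$, so that $M=\frac1n\sum_ax_ax_a^\top$. The pairs $(x_a,b_a)$ are iid, and we write $(x,b)$ for the first. Thus $x=f(Z;b)$ entrywise, where $Z\sim\calN(0,K)$ is independent of $b$. Define
\[
\Sigma(b)=\big(\eta(b)-\zeta(b)\big)I+\zeta(b)K\succeq0 .
\]

\begin{lemma}\label{lem:qf}
Let $A$ be a random complex $m\times m$ matrix, independent of $(x,b)$, with $\|A\|$ bounded by a constant. Then $\frac1mx^\top Ax-\tau(A\Sigma(b))\to0$ in probability.
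\end{lemma}

\begin{proof}
Condition on $A$ and $b$. By bounded convergence in $b$, whose law does not depend on $m$, it suffices to show for a fixed centered function $g=f(\cdot\,;b)$ that
\[
e_m(g):=\sup_{\|A\|\le1}\E\left|\tfrac1m\,g(Z)^\top A\,g(Z)-\tau(A\Sigma_g)\right|\to0 .
\]
Here $A$ is deterministic, and $\Sigma_g=(\eta-\zeta)I+\zeta K$ with $\eta=\E g(N)^2$ and $\zeta=(\E Ng(N))^2$.

\emph{Smoothing.} Choose $\sigma>1$ with $\|g\|_\sigma^2:=\E g(\sigma N)^2<\infty$. A centered Gaussian density with variance in $[1/4,\sigma^2]$ is at most $2\sigma$ times the density of $\sigma N$. For large $m$ this applies to $N$ and to every $Z_\alpha$. We have $|u^\top Au-v^\top Av|\le|u-v|(|u|+|v|)$. Applying Cauchy--Schwarz to this bound, and to the changes in $\eta$ and $\zeta$, gives
\[
|e_m(g)-e_m(h)|\le C_\sigma\|g-h\|_\sigma\big(\|g\|_\sigma+\|h\|_\sigma\big)
\]
for every centered $h$, with $C_\sigma$ depending only on $\sigma$. Now $g$ is a $\|\cdot\|_\sigma$-limit of functions $h\in C_c^\infty$, and therefore also of the centered functions $h-\E h(N)$. So we may assume that $g$ is smooth and that $g$, $g'$, $g''$ are bounded.

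\emph{Variance.} Write $Z=K^{1/2}w$ with $w\sim\calN(0,I)$, and $x=g(Z)$. The gradient of $x^\top Ax$ in $w$ is $K^{1/2}\operatorname{diag}(g'(Z))(A+A^\top)x$. By the Poincar\'e inequality and Eq.~\eqref{eq:K},
\[
\Var\big(\tfrac1mx^\top Ax\big)\le4\|g\|_\infty^2\|g'\|_\infty^2\,\|K\|/m\to0 .
\]

\emph{Mean.} For $\alpha\ne\beta$, write $Z_\alpha=tN$ and $Z_\beta=t'N'+rN$, with $N'$ an independent copy of $N$. Here $t,t'=1+\calO(\rho)$ and $r=K_{\alpha\beta}/t$. Taylor expansion in $rN$ gives
\[
\E x_\alpha x_\beta=\E g(tN)\,\E g(t'N)+r\,\E[Ng(tN)]\,\E g'(t'N)+\calO(\rho^2)=\zeta K_{\alpha\beta}+\calO(\rho^2).
\]
Indeed, each of the four expectations in the middle is within $\calO(\rho)$ of its value at $t=t'=1$, and $\E g(N)=0$, $\E g'(N)=\E Ng(N)$. On the diagonal, $\E x_\alpha^2$ and $(\Sigma_g)_{\alpha\alpha}$ both equal $\eta+\calO(\rho)$. Since $\|A\|_{\mathrm F}^2\le m$,
\[
\left|\E\tfrac1mx^\top Ax-\tau(A\Sigma_g)\right|^2\le\tfrac1m\big\|\E xx^\top-\Sigma_g\big\|_{\mathrm F}^2=\calO(\rho^2+m\rho^4)\to0 .\qedhere
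\]
\end{proof}

Given $L\ge1$, call a row \emph{long} if $|x_a|^2>Lm$ and \emph{short} otherwise. Let $p=p_{m,L}$ be the probability that $x$ is long. Taking $A=I$ in Lem.~\ref{lem:qf} shows that $|x|^2/m-\eta(b)\to0$ in probability, so
\begin{equation}\label{eq:p}
\lim_{L\to\infty}\limsup_{m\to\infty}p=0 .
\end{equation}

\section{Limit points of the two transforms}\label{sec:limit}

Let $K_\ell=\min(K,\ell)$ denote $K$ with its eigenvalues capped at $\ell$.

\begin{lemma}\label{lem:limit}
Every subsequence has a further subsequence along which $\tau(G)$ and $\tau(KG)$ converge in probability to constants $s,\tilde s\in\Cp$.
\end{lemma}

\begin{proof}
Both variables are bounded by Eq.~\eqref{eq:trace}, so their means converge along a subsequence. For deterministic $A$, the Efron--Stein inequality and Eq.~\eqref{eq:rank} give $\Var\tau(AG)=\calO(\|A\|^2/m)$. So $\tau(G)$ concentrates at its mean. So does $\tau(KG)$, because $\tau(K-K_\ell)\le\tau(K^2)/\ell$ and hence
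\[
\E|\tau(KG)-\E\tau(KG)|=\calO\big(\ell/\sqrt m+\tau(K^2)/\ell\big),
\]
which tends to zero for $\ell^2=\sqrt m\,\tau(K^2)$ by Eq.~\eqref{eq:K}.

It remains to bound the imaginary parts from below. Let $\Pi$ be the spectral projection of $M$ for $[0,L^2]$. The short rows contribute to $M$ a matrix of trace at most $Lm$, which has at most $m/L$ eigenvalues above $L^2$. Each long row adds at most one more. So $\E\tau(I-\Pi)\le1/L+np/m$. Since $\Im G\succeq y(L^2+|z|)^{-2}\Pi$, and both $I$ and $K$ dominate $K_1$, both $\Im\tau(G)$ and $\Im\tau(KG)$ are at least
\[
\frac{y\,\tau(K_1\Pi)}{(L^2+|z|)^2}\ \ge\ \frac{y\,\big(\tau(K_1)-\tau(I-\Pi)\big)}{(L^2+|z|)^2}.
\]
Here $\tau(K_1)\to\E\min(S,1)>0$. By Eq.~\eqref{eq:p}, for a large fixed $L$ the mean of the right side has a positive lower limit.
\end{proof}

\section{Derivation of the self-consistent equations for \texorpdfstring{$F$}{F}}\label{sec:sce}

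Work along a subsequence from Lem.~\ref{lem:limit}, and define $D$, $C_0$, $C_1$ from its limits $s,\tilde s$ by Eq.~\eqref{eq:aux}. Let $G'$ be the resolvent with the first row removed, and let $q=x^\top G'x/n$. By Eqs.~\eqref{eq:rank} and \eqref{eq:K}, $\tau(G')$ and $\tau(KG')$ also tend to $s$ and $\tilde s$. Lem.~\ref{lem:qf} with $A=G'$ therefore gives
\begin{equation}\label{eq:q}
1+q-D(b)\to0\quad\text{in probability}.
\end{equation}
The identity $I+zG=MG$, exchangeability of the rows, and Eq.~\eqref{eq:sm} give
\[
1+z\,\E\tau(G)=\frac1m\,\E\,x^\top Gx=\frac nm\,\E\left[1-\frac1{1+q}\right].
\]
By bounded convergence, $1+zs=c^{-1}\E[1-1/D(B)]=(C_0+z)s+C_1\tilde s$. That is,
\begin{equation}\label{eq:scalar}
C_0s+C_1\tilde s=1 .
\end{equation}
We now repeat this computation with a matrix inside the trace. Put $H=(C_0I+C_1K)^{-1}$. By Eq.~\eqref{eq:D} and the definitions of $C_0$ and $C_1$,
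\begin{equation}\label{eq:H}
\|H\|\le1/y\qquad\text{and}\qquad H\,\E\big[\Sigma(B)/D(B)\big]=I+zH .
\end{equation}

\begin{lemma}\label{lem:H}
For deterministic matrices $A$ of bounded norm, $\E\tau(AG)-\tau(AH)\to0$.
\end{lemma}

\begin{proof}
Fix $L$. Let $Q$ be the orthogonal projection of $\mathbb C^m$ whose kernel is spanned by the vectors $Hx_a$ with $x_a$ long. Define $Q'$ in the same way from rows $2,\dots,n$. The matrix $U=G'AQ'H$ has bounded norm and is independent of $(x,b)$. If $x$ is long then $QHx=0$, and if $x$ is short then $Q=Q'$. So exchangeability and Eq.~\eqref{eq:sm} give
\[
\E\tau\big(AQH(I+zG)\big)=\E\tau(AQHMG)=\frac1m\,\E\,x^\top GAQHx
=\E\left[\mathbf 1_{\{x\text{ short}\}}\frac{x^\top Ux/m}{1+q}\right].
\]
The last integrand is $\calO(L)$. By Lem.~\ref{lem:qf} and Eq.~\eqref{eq:q}, its difference from $\mathbf 1_{\{x\text{ short}\}}\tau(U\Sigma(b))/D(b)$ tends to zero in probability. By Eqs.~\eqref{eq:trace} and \eqref{eq:D}, the ratio $\tau(U\Sigma(b))/D(b)$ is bounded uniformly in $b$, $m$ and $L$, so dropping the indicator costs $\calO(p)$. Using bounded convergence, and then averaging over $b$ with Eq.~\eqref{eq:H}, we get
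\[
\E\tau\big(AQH(I+zG)\big)=\E\tau\big(G'AQ'(I+zH)\big)+\calO(p)+o(1).
\]
All factors here are bounded independently of $L$, and $I-Q$ and $I-Q'$ have expected rank at most $np$. By Eqs.~\eqref{eq:trace} and \eqref{eq:rank}, we may replace $Q$ and $Q'$ by $I$, and $G'$ by $G$, at a further cost of $\calO(p)+o(1)$. The terms containing $z$ then cancel by cyclicity of the trace, leaving
\[
\tau(AH)=\E\tau(AG)+\calO(p)+o(1).
\]
The constant in $\calO(p)$ does not depend on $L$. Let $m\to\infty$, then $L\to\infty$, and use Eq.~\eqref{eq:p}.
\end{proof}

\paragraph{The first equation.}
Take $A=I$. The function $\lambda\mapsto1/(C_0+\lambda C_1)$ is bounded and continuous on $[0,\infty)$, so $s=\lim\tau(H)=\E[1/(C_0+SC_1)]$.

\paragraph{The second equation.}
If $\Prob(\zeta(B)>0)>0$, then $C_1\ne0$, and Eq.~\eqref{eq:scalar} gives
\[
\tilde s=\frac{1-C_0s}{C_1}=\E\left[\frac S{C_0+SC_1}\right].
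\]
If instead $\zeta(B)=0$ almost surely, then $C_1=0$, $H=sI$, and $C_0$ does not involve $\tilde s$. So $(s,s\,\E S)\in\Cp\times\Cp$ solves Eq.~\eqref{eq:sce}. When $\E S=1$, we must also show that $\tilde s=s$. Lem.~\ref{lem:H} with $A=K_\ell$, and Eq.~\eqref{eq:trace} with $P=K-K_\ell$, give
\[
|\tilde s-s\,\E\min(S,\ell)|\le\big(1-\E\min(S,\ell)\big)/y ,
\]
and we let $\ell\to\infty$.

\section{Uniqueness of the solution}\label{sec:unique}

\begin{lemma}\label{lem:unique}
Eq.~\eqref{eq:sce} has at most one solution in $\Cp\times\Cp$.
\end{lemma}

\begin{proof}
Suppose $(s,\tilde s)$ and $(s',\tilde s')$ are distinct solutions. Let $\kappa>0$ be the least number for which both pairs $(w,w')=(s,s')$ and $(w,w')=(\tilde s,\tilde s')$ satisfy
\begin{equation}\label{eq:close}
|w-w'|\le\kappa\sqrt{\Im w\,\Im w'} .
\end{equation}
For pairs in the closed upper half-plane, this inequality is preserved by adding a real constant. It is preserved by $w\mapsto-1/w$, which divides both sides by $|ww'|$. By Cauchy--Schwarz, it is also preserved by sums and integrals with nonnegative weights. So it passes from the two solutions to their values of $D(b)$, then of $-1/D(b)$, and then, for each $\lambda\ge0$, of
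\[
-C_0-\lambda C_1-z=\E\left[\big(\eta(B)-\zeta(B)+\lambda\zeta(B)\big)\cdot\frac{-1}{D(B)}\right].
\]
Adding $z$ increases both imaginary parts and makes the inequality strict. It is therefore strict for the two values of $1/(C_0+\lambda C_1)$. Integrating against the nonzero finite measures $\mu_X(d\lambda)$ and $\lambda\,\mu_X(d\lambda)$ shows that it is strict for both $(s,s')$ and $(\tilde s,\tilde s')$. This contradicts the minimality of $\kappa$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Lem.~\ref{lem:limit} and Sec.~\ref{sec:sce} produce a solution in $\Cp\times\Cp$, and by Lem.~\ref{lem:unique} it is the only one. They also show that every subsequence has a further subsequence along which the stated convergence to this solution holds. Hence it holds along the whole sequence.
\end{proof}

\begin{remark}\label{rem:zero}
If $\mu_X=\delta_0$, then $\tau(G)$ converges in probability to the unique $s\in\Cp$ with $s=1/C_0$, where $\tilde s$ is set to $0$ in $D$. To see this, take a limit point $(s,\tilde s)$. The proof of Lem.~\ref{lem:limit}, with $I$ in place of $K_1$, gives $s\in\Cp$. If $\zeta(B)=0$ almost surely, then $\tilde s$ does not enter $D$. Otherwise $\Im\tilde s=0$, since for $\tilde s\in\Cp$ Sec.~\ref{sec:sce} would give the contradiction $\tilde s=0$. The Cauchy--Schwarz bound $y|\tau(KG)|^2\le\tau(K)\,\Im\tau(KG)$ then shows that $\tilde s=0$. In both cases the derivation of Eq.~\eqref{eq:scalar} yields $C_0s=1$, and the proof of Lem.~\ref{lem:unique} applies to the single pair $(s,s')$.
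\end{remark}

\end{document}
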